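# Taxes and messages in games with goals: what can be enforced on agents that randomize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-directed agents prefer any outcome that satisfies their goal to any that does not, whatever the costs. What a principal can obtain from them by taxation has been characterized for pure equilibria. Turrini's boost factors allow such agents to randomize, and we ask which properties can then be enforced in every mixed Nash equilibrium. We answer the question for finite games with at least two players and the boost factor of boolean games, when taxes are unbounded and may depend on the outcome and on messages that are irrelevant to the goals. The goals determine a family of product sets, called traps, each with an integer weight given by a Möbius function. A property can be enforced with probability arbitrarily close to one exactly when it meets every trap. It can be enforced with certainty exactly when it contains, for each trap of nonzero weight, a possible equilibrium support that generates that trap. For games given by tables, the first condition is decidable in polynomial time, while the second is NP-complete, already for two players.

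## 1 Introduction

In a boolean game with costs, an agent cares first about its goal and only then about money. A principal who imposes taxes therefore has limited power: it can reorder the goal states of an agent, and it can reorder the other states, but it cannot put one of the latter above one of the former. The theory of incentive engineering [WEKL13] studies what can be achieved within this limit. The manipulability of pure Nash equilibria has been characterized [HTW14, HTW17], and that of pure preparation sets has also been studied [HTW16]. Mixed equilibria of boolean games without costs have been examined from a computational point of view [IO14].

To combine goals with the side-payments of [JW05], Turrini [Tur13] introduced *strategic games with goals*. There a *boost factor* converts goals and money into a utility function, so that mixed equilibria exist. His solo payoff is measured against the worst mixed equilibrium, but his taxation mechanisms aim at sustaining one pure outcome. This raises a question that, to our knowledge, has not been addressed: *which properties can a principal enforce in all the mixed equilibria of a game with goals?*

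**Motivating example.** Row and Column each choose a gate, East or West. Row wants the choices to match and Column wants them to differ. No taxation creates a pure equilibrium. Now tax Row 98 at $(E,E)$ and Column 98 at $(E,W)$. With the boost factor of boolean games, the utilities are as follows.

| | $E$ | $W$ |
|---|---|---|
| $E$ | 1, 0 | 0, 1 |
| $W$ | 0, 99 | 99, 0 |

In the only equilibrium each agent plays East with probability $0.99$. The principal obtains $(E,E)$ almost always, although Column fails its goal there and could reach it by changing gate.

Suppose instead that both agents want to match. The principal cannot guarantee a match, although everybody wants one: under every taxation, the two pure equilibria are accompanied by a mixed one.

We show that both phenomena are instances of a general rule. We use the boost factor of boolean games, and let the principal condition unbounded taxes on the outcome and on finitely many *messages*. In a boolean game these are spare variables that occur in no goal. The agents make no side-payments after the taxes are set. The contribution is three-fold:

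- We identify a family of equilibria that no taxation removes, one for each *essential trap*, and prove that there is no other obstacle (Theorem 11).
- We deduce which properties are enforceable with certainty and which with probability close to one (Theorem 12), and determine the complexity of both questions for games given by tables (Proposition 14).
- We show that probability $1-\varepsilon$ needs a number of spare variables polynomial in the number of strategies and in $\log(1/\varepsilon)$, and needs none under a reachability condition (Propositions 15 and 16).

Several ingredients come from elsewhere. Enforcement up to a small probability is the idea of virtual implementation [Mat88, AS91]. Minimal traps are the strict saddles [Sha64] of the win–lose game defined by the goals, and traps are relatives of curb sets [BW91]. The closest work in technique is [GW05, GLP23]. From it we take the plan of cancelling fixed points by Hopf's theorem and realizing the result with duplicate strategies, one player copying another's mixture. Those papers make small perturbations of a given utility function, and [GLP23] places equilibria at completely mixed profiles near the existing components. Here only the goals are fixed, the invariant has to be computed from them, and supports have to be controlled exactly.

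**Paper structure.** Section 2 introduces the model and its traps. Section 3 analyzes which equilibria can be removed. Section 4 derives the characterizations and their complexity. Section 5 studies variants with few or no messages, and Section 6 concludes.

## 2 Strategic games with goals and taxation

Throughout, $N=\{1,\dots,n\}$ with $n\ge2$. The strategy sets $\Sigma_i$ are finite and regarded as disjoint. We write $\Sigma=\prod_i\Sigma_i$ and $D=\sum_i|\Sigma_i|$.

### 2.1 Utilities

**Definition 1 (Strategic games with goals [Tur13]).** Each player $i$ has a set $G_i\subseteq\Sigma$ of goal states and a nonnegative initial cost at each outcome. A *taxation* adds a function $\alpha_i:\Sigma\to\mathbb R_+$ to this cost. If $c_i$ is the total cost, the utility of $i$ is

$$u_i(\sigma)=\begin{cases}1+\max c_i-c_i(\sigma)&\text{if }\sigma\in G_i,\\ -c_i(\sigma)&\text{otherwise.}\end{cases}$$

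Any positive constant could replace $1$. Call a profile $U$ of utility functions *goal-respecting* if $U_i(b,\sigma_{-i})>U_i(a,\sigma_{-i})$ whenever $(b,\sigma_{-i})\in G_i$ and $(a,\sigma_{-i})\notin G_i$. Every boost factor yields goal-respecting utilities, after any taxes or side-payments. For the one above there is a converse.

**Proposition 2 (From utilities to taxes).** *For every goal-respecting $U$, some taxation induces a game with the same mixed Nash equilibria as $U$.*

**Proof.** Adding a function of $\sigma_{-i}$ to $U_i$ preserves equilibria, so assume that $U_i$ is positive on $G_i$ and negative elsewhere. If $G_i=\emptyset$, take $c_i=K-U_i$ with $K$ large. Otherwise let $w=U_i-\min_{G_i}U_i$, and put $c_i=K-\lambda w$ on $G_i$ and $c_i=-1-\lambda w$ elsewhere. Choose $\lambda>0$ and then $K$ so large that $c_i$ exceeds the initial cost everywhere and $\max c_i=K$. Then $u_i=1+\lambda w$. ∎

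This is all we use about the boost factor.

### 2.2 Messages and enforcement

A *box* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\Sigma_i$. We say that a strategy belongs to $B$ if it belongs to some $B_i$. Write $\Delta(B)=\prod_i\Delta(B_i)$, which is a face of the polytope $X=\Delta(\Sigma)$ of mixed profiles. The support $s(x)$ of $x\in X$ is a box. We write $x(a)$ for the probability of a strategy $a$, and $x(P)$ for that of a set $P$ of outcomes.

**Definition 3 (Enforcement).** A *scheme* replaces each $\Sigma_i$ by $\Sigma_i\times M_i$, for a finite nonempty set $M_i$ of messages, and imposes a taxation on the enlarged game. Goals and initial costs ignore the messages. A *play* of the scheme is the profile $x\in X$ of marginals of one of its mixed Nash equilibria. A property $P\subseteq\Sigma$ is

- *surely enforceable* if some scheme has $x(P)=1$ for all its plays;
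- *virtually enforceable* if, for each $\varepsilon>0$, some scheme has $x(P)\ge1-\varepsilon$ for all its plays.

Adding copies of a message does not change the plays, so messages can always be encoded as valuations of spare variables.

### 2.3 Traps

A strategy $a\in\Sigma_i$ is *winning at* $B$ if $\{a\}\times B_{-i}\subseteq G_i$, and *losing at* $B$ if this set is disjoint from $G_i$. It is *excluded at* $B$ if it is losing at $B$ and $i$ has a winning strategy at $B$. The strategies that are not excluded form a box $R(B)$. A strategy excluded at a box is excluded at every smaller box, so $R$ is monotone.

**Definition 4 (Traps).** A box $B$ is *coherent* if $B\subseteq R(B)$, *closed* if $R(B)\subseteq B$, and a *trap* if it is both.

By monotonicity, nonempty intersections of closed boxes are closed. So there is a least closed box $\langle B\rangle$ containing $B$, which we say $B$ *generates*. If $B$ is coherent, the iterates $R^k(B)$ increase to $\langle B\rangle$, which is then a trap. If $B$ is closed, they decrease to a trap. In particular, a closed box that meets a minimal trap contains it.

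**Definition 5 (Weights).** The *weights* $m(T)$ of the traps are defined recursively by
$$\sum_{S\subseteq T,\ S\text{ a trap}}m(S)=1\qquad\text{for every trap }T.$$
A trap is *essential* if its weight is not zero.

Thus $-m(T)$ is the Möbius function [Rot64] from $\emptyset$ to $T$ in the poset of traps with $\emptyset$ adjoined. Minimal traps have weight $1$.

For an example, let four agents control $p,q,r,t$, with respective goals $p\leftrightarrow q$, $p\leftrightarrow q$, $r\leftrightarrow(p\wedge t)$ and $r\leftrightarrow t$. Writing $*$ for a free variable, we obtain the following traps.

| trap | $0000$ | $1100$ | $1111$ | ${*}{*}00$ | $11{*}{*}$ | ${*}{*}{*}{*}$ |
|---|---|---|---|---|---|---|
| weight | $1$ | $1$ | $1$ | $-1$ | $-1$ | $0$ |

**Proposition 6 (Essential traps).** *Let $T$ be an essential trap.*

1. *$T$ is generated by the least box containing all the minimal traps inside $T$.*
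2. *$T=\langle Q\rangle$ for a box $Q$ in which each $Q_i$ is a singleton or all of $\Sigma_i$.*

**Proof.** The first item is a standard fact about Möbius functions. The box in question is coherent, so it generates a trap $T'\subseteq T$. By induction, every essential $S\subsetneq T$ lies in $T'$. If $T'\ne T$, then $m(T)=1-\sum_{S\subseteq T'}m(S)=0$.

For the second, if $i$ has a winning strategy $b_i$ at $T$, let $Q_i=\{b_i\}$. Otherwise let $Q_i=\Sigma_i=T_i$. Every trap inside $T$ contains all the $b_i$, so $Q\subseteq T$ and $Q$ meets each minimal trap inside $T$. Hence $\langle Q\rangle$ contains all of these, and equals $T$ by the first item. ∎

## 3 Equilibrium analysis

We first replace games by a more flexible object. Consider vectors $v\in\mathbb R^D$, with one coordinate $v_a$ for each strategy. Let $\operatorname{top}(v)$ be the box formed by each player's strategies of highest value, and put

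$$K(B)=\{v: v_b>v_a\text{ whenever }a,b\in\Sigma_i,\ b\text{ is winning and }a\text{ is losing at }B\}.$$

This set is nonempty, open and convex, and it grows with $B$. Every $v\in K(B)$ has $\operatorname{top}(v)\subseteq R(B)$.

A *field* on a face of $X$ is a continuous map $V$ with $V(x)\in K(s(x))$ for all $x$ in the face. A *rest point* is an $x$ with $s(x)\subseteq\operatorname{top}V(x)$. Its support is necessarily coherent. In a goal-respecting game, the expected utilities $V_a(x)=U_i(a,x_{-i})$ form a field, whose rest points are the Nash equilibria.

### 3.1 Equilibria that cannot be removed

We use the fixed point index [GD03]. For a continuous self-map $f$ of a polytope, each relatively open and closed subset of the fixed point set has an integer index, which depends only on $f$ near that subset. The following properties hold.

- **(I1)** The index is additive. It is $0$ for the empty set and $1$ for the whole fixed point set.
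- **(I2)** If $f$ maps a neighbourhood of the subset into a face, the index can be computed within that face.
- **(I3)** The index of an isolated fixed point in the relative interior is the local degree of $\mathrm{id}-f$.

Let $C$ be a closed box and $V$ a field on $\Delta(C)$. Let $f_C(x)$ be the point of $\Delta(C)$ nearest to $x+V(x)$. For $a\in C_i$, its $a$-coordinate is $\max\{0,x(a)+V_a(x)-t_i(x)\}$, where $t_i$ is a continuous normalizing threshold. Since $\operatorname{top}V(x)\subseteq C$, the fixed points of $f_C$ are exactly the rest points, and at a rest point $t_i(x)=\max_{a\in\Sigma_i}V_a(x)$. It follows that:

**(L)** If $x$ is a rest point and $\operatorname{top}V(x)\subseteq B\subseteq C$, then $f_C$ maps a neighbourhood of $x$ into $\Delta(B)$.

**Proposition 7 (Weights are indices).** *For each trap $T\subseteq C$, the set $F_T$ of rest points whose support generates $T$ is open and closed among the fixed points of $f_C$, and has index $m(T)$.*

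**Proof.** Let $F$ be the set of rest points. At $x\in F\cap\Delta(T)$ we have $\operatorname{top}V(x)\subseteq R(T)=T$. By (L), the closed set $F\cap\Delta(T)$ is also open in $F$, and $f_C$ agrees with $f_T$ near it in $\Delta(T)$. It is the whole fixed point set of $f_T$, so its index is $1$ by (I1) and (I2). It is also the disjoint union of the $F_S$ over the traps $S\subseteq T$. Both claims follow by induction on $T$. ∎

**Proposition 8 (Persistence).** *Every play of a scheme has coherent support. Every essential trap is generated by the support of some play of that scheme.*

**Proof.** If a box of the enlarged game projects onto $B$, its image under the operator $R$ of that game is $R(B)\times M$, where $M=\prod_iM_i$. So the box is coherent exactly when $B$ is, and it then generates $\langle B\rangle\times M$. The traps of the enlarged game are the boxes $T\times M$, with weights $m(T)$. Apply Proposition 7 to its field of expected utilities. A set of nonzero index is nonempty. ∎

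This proof uses only that utilities are goal-respecting. It therefore applies to every boost factor, and after any side-payments.

### 3.2 Removing all the others

A *selection* assigns to each essential trap $T$ a profile $x^T\in X$ whose support is coherent and generates $T$. Any profile with support $T$ qualifies, but smaller supports may do so too.

**Proposition 9 (Prescribed rest points).** *Fix a selection. Suppose that $\dim\Delta(B)\ge2$ whenever $B$ is a trap or the support of some $x^T$. Then there is a field $V$ on $X$ whose rest points are exactly the $x^T$, with $\operatorname{top}V(x^T)=s(x^T)$.*

**Proof.** For a box $B$, let $E_B$ be the linear space parallel to $\Delta(B)$, and $p_B$ the orthogonal projection onto it. Thus $p_Bv=0$ exactly when $v$ is constant on each $B_i$. Put
$$W(B)=\{v\in K(B):B\not\subseteq\operatorname{top}(v)\}.$$
We need three observations.

(a) *If $B$ is coherent, some $v^B\in K(B)$ has $\operatorname{top}(v^B)=B$.* Give value $2$ to the strategies of $B$, value $1$ to the other winning strategies, and $0$ to the rest.

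(b) *If $B$ is not a trap, $W(B)$ is nonempty and contractible.* If $B$ is not coherent, then $W(B)=K(B)$. Otherwise there is $c\in R_i(B)\setminus B_i$ for some $i$. Raising $v_c$ preserves membership in $K(B)$, because $c$ is not excluded. It preserves $B\not\subseteq\operatorname{top}(v)$, because $c\notin B_i$. Raise it by $t(1+\max_{a\in\Sigma_i}v_a-v_c)$, for $0\le t\le1$. This deforms $W(B)$ into its nonempty convex subset of those $v\in K(B)$ for which $c$ is the unique best strategy of $i$.

(c) *If $T$ is a trap, $W(T)=\{v\in K(T):p_Tv\ne0\}$.* This holds because $\operatorname{top}(v)\subseteq T$ on $K(T)$.

We define $V$ face by face, in order of dimension, so that the conclusion holds on the faces already treated. When we reach $\Delta(B)$, its boundary is mapped into $W(B)$. Indeed, at a boundary point $y$, either $s(y)\not\subseteq\operatorname{top}V(y)$, or $y$ is a selected point and $\operatorname{top}V(y)=s(y)\subsetneq B$. At most one selected point has support $B$, namely $x^{\langle B\rangle}$.

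*Case 1: $B$ is not a trap.* If no selected point has support $B$, extend $V$ with values in $W(B)$, using (b).

Suppose that $B=s(x^T)$. Since $\dim E_B\ge2$, there is a continuous $h:E_B\to E_B$ that vanishes only at $0$ and has local degree $m(T)$ there. On a small closed ball around $x^T$ in $\Delta(B)$, set
$$V(y)=v^B-h(y-x^T).$$
These values lie in $K(B)$, and they lie in $W(B)$ except at $x^T$. By (b), $V$ extends over the rest of the face with values in $W(B)$. Once $V$ is defined on $\Delta(T)$, properties (L), (I2) and (I3) show that $x^T$ has index $m(T)$ for $f_T$.

*Case 2: $B=T$ is a trap.* Let $z=x^T$ if $T$ is essential and $s(x^T)=T$. Otherwise let $z$ be the barycentre of $\Delta(T)$. For $y$ on the boundary and $0\le t\le1$, put
$$V'((1-t)z+ty)=(1-t)v^T+tV(y).$$
This is a field on $\Delta(T)$. The displayed value has projection $t\,p_TV(y)$, so by (c) the only interior rest point is $z$. If $z$ is selected, take $V=V'$.

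Otherwise apply Proposition 7 to $V'$. If $T$ is inessential, then $F_T=\{z\}$. If it is essential, then $F_T=\{z,x^T\}$, and $x^T$ has index $m(T)$ by Case 1. Either way $z$ has index $0$. By (I3), the boundary map $p_TV:\partial\Delta(T)\to E_T\setminus\{0\}$ has degree zero.

Hopf's theorem says that a degree-zero map from the boundary of a $d$-ball to $\mathbb R^d\setminus\{0\}$, with $d\ge2$, extends over the ball. Let $k$ be such an extension of $p_TV$, and let $e=k-p_TV'$. With $\chi$ the indicator vector of the strategies outside $T$, put
$$V=V'+e-\|e\|\chi .$$
The boundary values are unchanged. Each inequality $v_b>v_a$ defining $K(T)$ has $b$ inside $T$ and $a$ outside, so $V$ takes values in $K(T)$. Finally $p_TV=k$ never vanishes, so there is no interior rest point. ∎

It remains to turn a field into a scheme. The agents are asked to report the mixed profile being played. Each is then charged, for the strategy it uses, the expected value of its goal according to another agent's report. Accurate reports make this charge cancel the goal in expectation.

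**Proposition 10 (From fields to schemes).** *Let $V$ be a field on $X$ with $\operatorname{top}V(x)=s(x)$ at every rest point. For every $\varepsilon>0$ there is a scheme each of whose plays is within $\varepsilon$ of a rest point with the same support.*

**Proof.** For $a\in\Sigma_i$ and $r\in X$, let $g_a(r)$ be the probability that $a$ achieves $G_i$ against $r_{-i}$. For $a,b\in\Sigma_i$, put $d_{ab}(r)=1-g_b(r)+g_a(r)\ge0$. This vanishes only if $b$ is winning and $a$ is losing at $s(r)$, in which case $V_b(r)>V_a(r)$. By compactness there are $L,\gamma>0$ such that, for all $i$, all $a,b\in\Sigma_i$ and all $r$,
$$V_b(r)-V_a(r)+L\,d_{ab}(r)\ge\gamma.\tag{1}$$

Fix a finite $\delta$-net of each $\Delta(\Sigma_j)$. A message of $i$ is a profile $r^i\in X$ with components in these nets. Take indices modulo $n$, identify pure strategies with vertices, and set
$$U_i=V_{\sigma_i}(r^{i+1})+L\big(\mathbf 1_{G_i}(\sigma)-g_{\sigma_i}(r^{i+1})\big)-\frac{\gamma}{4n}\Big(\sum_{j\ne i}\|r^i_j-\sigma_j\|^2+\|r^i_i-r^{i+1}_i\|^2\Big).$$
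The last term is a quadratic scoring rule [Bri50], and varies by at most $\gamma/2$. By (1), $U$ is goal-respecting, so Proposition 2 provides a scheme with the same equilibria.

Consider an equilibrium with play $x$. The first two terms of $U_i$ do not involve $r^i$, and the last does not involve $\sigma_i$. Each pair $(\sigma_i,r^i)$ that is used therefore maximizes the two expectations separately.

Expected squared distance is minimized at the net points nearest to the mean. Hence $\|r^i_j-x_j\|\le\delta$ for all $j\ne i$. Applying this to player $i+1$, the mean of $r^{i+1}_i$ is within $\delta$ of $x_i$, and so $\|r^i_i-x_i\|\le2\delta$.

For a strategy $a\in\Sigma_i$, the first two terms have expectation
$$\mathbb E\,V_a(r^{i+1})+L\big(g_a(x)-\mathbb E\,g_a(r^{i+1})\big).\tag{2}$$
This differs from $V_a(x)$ by an amount that tends to $0$ with $\delta$, uniformly over equilibria.

Suppose that the conclusion fails along a sequence $\delta\to0$. Pass to a subsequence of offending plays with a common support $B$ and a limit $x^*$. Then $s(x^*)\subseteq B\subseteq\operatorname{top}V(x^*)$. So $x^*$ is a rest point and $B=s(x^*)$, a contradiction. ∎

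## 4 Enforceable properties

We now combine these results. The setting is that of Definitions 1 and 3.

**Theorem 11 (Attainable plays).** *The plays of every scheme include a selection. Conversely, for every selection and every $\varepsilon>0$, there is a scheme each of whose plays is within $\varepsilon$ of a selected profile with the same support.*

**Proof.** The first claim is Proposition 8. For the second, give every player one spare bit, and let the selected profiles randomize it uniformly. As in the proof of Proposition 8, this gives a selection of the enlarged game. All its traps and selected supports have dimension at least $n\ge2$. Apply Propositions 9 and 10, and count the spare bit as part of the message. ∎

**Theorem 12 (Enforceability).** *Let $P\subseteq\Sigma$ and $w:\Sigma\to\mathbb R$.*

1. *$P$ is surely enforceable if and only if every essential trap is generated by a coherent box contained in $P$.*
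2. *$P$ is virtually enforceable if and only if it meets every trap.*
3. *The expected value of $w$ that a principal can guarantee is*
$$\sup_{\text{schemes}}\ \min_{\text{plays }x}\ \mathbb E_x w\;=\;\min_{\text{traps }T}\ \max_{\sigma\in T}\,w(\sigma).$$

**Proof.** The first item follows from Theorem 11, since $x(P)=1$ means $s(x)\subseteq P$.

For the third, every trap contains a minimal trap, which is essential. So every scheme has a play inside every trap, which gives $\le$. For $\ge$, apply Theorem 11 to profiles $x^T$ with support $T$ that are concentrated near a maximizer of $w$ on $T$.

The second item is the case $w=\mathbf 1_P$. ∎

In the four-agent example, $(p\wedge q)\vee(\neg r\wedge\neg t)$ is surely enforceable, because it contains the five essential traps. The sixth trap imposes no condition, as its weight is zero.

For another example, let two agents each choose one of $k\ge2$ gates, with the common goal of matching. The coherent boxes are the $k$ matches and the boxes in which both sides have at least two elements. The matches are minimal traps, and the other coherent boxes generate $\Sigma$, which has weight $1-k$. So $P$ is virtually enforceable exactly when it contains all the matches. It is surely enforceable exactly when it also contains a $2\times2$ box. For $k\ge4$ this box may consist entirely of outcomes at which both agents fail.

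### 4.1 The case of two players

**Proposition 13 (Two players).** *Let $n=2$, and let $k$ be the number of minimal traps.*

1. *The essential traps are the minimal ones and, if $k\ge2$, the box $\Sigma$, with weight $1-k$.*
2. *If $G_2=\Sigma\setminus G_1$ and neither player can guarantee its goal, then every nonempty property is virtually enforceable.*

**Proof.** Let $T\ne\Sigma$ be a trap. Some player, say player 1, has a winning strategy $b$ at $T$.

Every trap inside $T$ contains $b$, and hence every strategy of player 2 that is not excluded against $b$ alone. So these traps have a common outcome, and exactly one of them is minimal. By Proposition 6, $T$ is essential only if it is minimal. If $k=1$, the same proposition applies to $\Sigma$. If $k\ge2$, the trap generated by all the minimal traps must be $\Sigma$, and its weight is $1-k$.

Under the hypotheses of the second item, player 2 has no winning strategy $c$ at $T$, since $(b,c)$ would then satisfy both goals. Hence $T_2=\Sigma_2$ and $b$ guarantees $G_1$, a contradiction. So $\Sigma$ is the only trap, and Theorem 12 applies. ∎

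### 4.2 Complexity

**Proposition 14 (Complexity of enforcement).** *Let the goals and $P$ be given as tables over $\Sigma$. Virtual enforceability is decidable in polynomial time. Sure enforceability is NP-complete, and is NP-hard already for $n=2$.*

**Proof.** We compute $\langle B\rangle$ by repeatedly adding $R_i(B)$ to $B_i$, as in the known algorithm for strict saddles (see [BB16]). The set $P$ meets every trap exactly when it meets $\langle\{\sigma\}\rangle$ for every $\sigma$. This proves the first claim.

By Proposition 6, the essential traps occur in a computable list of at most $|\Sigma|^2$ traps. All other weights vanish, so the recursion of Definition 5 can be run on this list, with integers of polynomial length. One coherent box for each essential trap is then a certificate of sure enforceability.

For hardness we reduce from Set Splitting, which is NP-complete [GJ79]. Given a nonempty family $\mathcal C$ of subsets of a finite set $A$, it asks for disjoint $I,J\subseteq A$ that both meet every member of $\mathcal C$.

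Give each player a copy of $A\sqcup\mathcal C$ as its strategy set. A player reaches its goal exactly when it plays some $C\in\mathcal C$ and the other plays an element of $A\setminus C$. Let $P$ consist of the pairs of distinct elements of $A$.

Every $R_i(B)$ contains a member of $\mathcal C$, and nobody has a winning strategy against a set containing one. So $\Sigma$ is the only trap. The boxes inside $P$ are the products $I\times J$ of disjoint nonempty subsets of $A$. Elements of $A$ are always losing, so such a box is coherent exactly when neither player has a winning strategy at it. This says that $I$ and $J$ both meet every member of $\mathcal C$. ∎

## 5 Variants: few messages, or none

Theorem 11 gives no bound on the number of messages. For virtual enforcement, an explicit field provides one.

**Proposition 15 (Few spare variables).** *If $P$ meets every trap and $0<\varepsilon<1$, then a scheme with $O(nD^2\log(D/\varepsilon))$ spare variables per player has $x(P)\ge1-\varepsilon$ for all its plays.*

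**Proof.** *The field.* Let $\rho=\varepsilon/(2D)$. For each box $B$ choose $\sigma^B\in B$, taking it in $P$ if $B$ is a trap. Let $z^B\in\Delta(B)$ give probability $\rho$ to each strategy of $B$ other than the $\sigma^B_i$. If $B$ is closed, let $w^B$ be the indicator vector of the strategies of $R(B)$. Otherwise let it be the indicator vector of one strategy of $R(B)$ outside $B$.

The chains of boxes triangulate $X$, with vertices $z^B$. Let $Y$ be affine on each simplex, with $Y(z^B)=w^B$. Then $Y(x)$ has entries in $[0,1]$ and vanishes outside $R(s(x))$.

If $s(x)=B$, let $t=\min_a x(a)/z^B(a)$, over the strategies of $B$. Then $x=z^B$, or $x=tz^B+(1-t)y$ with $s(y)\subsetneq B$. Extending $Y$ homogeneously, we have $Y(x)=tw^B+Y(x-tz^B)$. This recursion has at most $D$ steps, and in each of them $t$ is $1/\rho$-Lipschitz on the simplex concerned. So $Y$ is $\Lambda$-Lipschitz in the supremum norm, with $\Lambda=(1+1/\rho)^D$.

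*The margin.* Let $\operatorname{gap}(v,B)$ be the largest value of $v_b-v_a$ over $i\in N$, $a\in B_i$ and $b\in\Sigma_i$. Let $s(x)=B\subseteq B'$ and $k=\dim\Delta(B)$. We claim that
$$\operatorname{gap}(Y(x),B')\ge\begin{cases}(1-t)3^{-k}&\text{if }B'=B\text{ is a trap},\\ 3^{-k}&\text{otherwise.}\end{cases}\tag{3}$$
In the second case $\operatorname{gap}(w^B,B')=1$, so (3) holds when $t=1$, and in particular when $k=0$.

For $t<1$, induction gives $\operatorname{gap}(Y(y),B)\ge3^{1-k}$. Adding $tw^B$ to $(1-t)Y(y)$ cannot reduce the gap at $B$: it either raises a strategy outside $B$, or raises each player's maximum by $t$. Hence $\operatorname{gap}(Y(x),B')\ge(1-t)3^{1-k}$. This settles the first case, and the second when $t\le2/3$. In the second case with $t>2/3$, the gap is at least $t-(1-t)>1/3$. This proves (3).

*The scheme.* With $g$ and $d_{ab}$ as in Proposition 10, put
$$\kappa=\frac{3^{-D}\varepsilon}{6n},\qquad \theta=\frac{\kappa}{2\Lambda D},\qquad L=\kappa+\theta^{-n},\qquad V=Y+\kappa g.$$
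The left side of (1) is at least $\kappa-Y_a(r)+\theta^{-n}d_{ab}(r)$. If $d_{ab}(r)\ge\theta^n$, this is at least $\kappa$.

Otherwise, obtain $r'$ from $r$ by moving the mass of all strategies of probability below $\theta$ to a likeliest strategy of their owner. Every opposing profile in the support of $r'$ has $r$-probability above $d_{ab}(r)$. So $b$ is winning and $a$ is losing at $s(r')$, whence $Y_a(r')=0$ and $Y_a(r)\le\Lambda D\theta=\kappa/2$. Thus (1) holds with $\gamma=\kappa/2$.

Use the scheme of Proposition 10 with $\delta=\kappa/(2\Lambda+2(\kappa+L)D)$. Then (2) is within $\kappa$ of $V_a(x)$, so every play has $\operatorname{gap}(Y(x),s(x))\le3\kappa$. By (3), its support is a trap $T$ and $1-t\le\varepsilon/(2n)$. It therefore misses $\sigma^T\in P$ with probability at most $n(1-t)+D\rho\le\varepsilon$.

Finally, $\log(1/\delta)=O(nD\log(D/\varepsilon))$, and a message takes $O(D\log(D/\delta))$ bits. ∎

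The motivating example used no messages, and it extends as follows. Call a change of strategy by one player a *move* if the new strategy is not excluded at the current outcome.

**Proposition 16 (No messages).** *If $\sigma^*$ can be reached by moves from every outcome, then $\{\sigma^*\}$ is virtually enforceable by taxes alone.*

**Proof.** Let $\ell(\sigma)$ be the least number of moves from $\sigma$ to $\sigma^*$. For $\sigma\ne\sigma^*$, fix the first move $\sigma\to\sigma'$ of a shortest path, and let $i(\sigma)$ be the mover. For $\lambda,\eta>0$, put
$$U_i=\eta\mathbf 1_{G_i}+\sum_{\sigma:\,i(\sigma)=i}\lambda^{\ell(\sigma)}\mathbf 1_{\{\sigma'\}}.$$
This is goal-respecting, since a move reaches the mover's goal whenever some unilateral choice does.

Let $H(\sigma)$ be the sum over players of the gain from deviating at $\sigma$ to the uniform mixture. For $\sigma\ne\sigma^*$,
$$H(\sigma)\ge\lambda^{\ell(\sigma)}/D-|\Sigma|\lambda^{\ell(\sigma)+1}-n\eta,$$
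which is positive if $\lambda$ and then $\eta$ are small. Every equilibrium $x$ has $\mathbb E_xH\le0$, so it gives $\sigma^*$ positive probability. By compactness, this probability is bounded away from zero.

Now let $q_j(\sigma^*_j)=\theta>0$, and $q_j=1$ on the other strategies. The utilities $U_i'(\sigma)=U_i(\sigma)\prod_{j\ne i}q_j(\sigma_j)$ are goal-respecting. Their equilibria are obtained from those of $U$ by dividing each $x_j$ by $q_j$ and normalizing. As $\theta\to0$, they converge uniformly to $\sigma^*$. Apply Proposition 2. ∎

In general, messages cannot be omitted from Theorem 12. Let two agents share the goal marked below.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| 1 | ● | ● | | |
| 2 | | ● | ● | |
| 3 | | | | ● |

A trap avoiding $(3,d)$ would have to be $\{1,2\}\times\{a,b,c\}$. That box is not closed, because Row has no winning strategy there. So $\{(3,d)\}$ is the only minimal trap, and by Proposition 6 the only essential one. It is therefore surely enforceable.

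Without messages it is not even virtually enforceable. The other four goal states form a path with three edges, and every deviation off the path loses the goal. Each edge is a profitable deviation from at most one of its ends. So one of the four states is a pure equilibrium under every taxation.

## 6 Conclusion

We have determined what unbounded taxes and goal-irrelevant messages can enforce on randomizing agents with the boost factor of boolean games. Each trap of nonzero weight carries an equilibrium that no scheme removes (Proposition 8), and a suitable scheme confines all plays to arbitrarily small neighbourhoods of one chosen profile for each such trap (Theorem 11). This characterizes sure and virtual enforcement (Theorem 12) and settles their complexity for games given by tables (Proposition 14).

Three questions remain open. Without messages, our conditions are still necessary, but Proposition 16 gives only a sufficient one. For sure enforcement, we have no bound on the number of messages. Finally, we have not determined which of these schemes survive when the agents can respond with side-payments of their own, as in [Tur13].

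## References

[AS91] D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. *Econometrica* 59, 1991.

[BB16] F. Brandt and M. Brill. Computing dominance-based solution concepts. *ACM Transactions on Economics and Computation* 5, 2016.

[Bri50] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.

[BW91] K. Basu and J. W. Weibull. Strategy subsets closed under rational behavior. *Economics Letters* 36, 1991.

[GD03] A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, 2003.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[GLP23] S. Govindan, R. Laraki and L. Pahl. O'Neill's theorem for games. arXiv:2312.03392, 2023.

[GW05] S. Govindan and R. Wilson. Essential equilibria. *Proceedings of the National Academy of Sciences* 102, 2005.

[HTW14] P. Harrenstein, P. Turrini and M. Wooldridge. Hard and soft equilibria in Boolean games. *AAMAS*, 2014.

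[HTW16] P. Harrenstein, P. Turrini and M. Wooldridge. Hard and soft preparation sets in Boolean games. *Studia Logica* 104, 2016.

[HTW17] P. Harrenstein, P. Turrini and M. Wooldridge. Characterising the manipulability of Boolean games. *IJCAI*, 2017.

[IO14] E. Ianovski and L. Ong. ∃GuaranteeNash for Boolean games is NEXP-hard. *KR*, 2014.

[JW05] M. O. Jackson and S. Wilkie. Endogenous games and mechanisms: side payments among players. *Review of Economic Studies* 72, 2005.

[Mat88] H. Matsushima. A new approach to the implementation problem. *Journal of Economic Theory* 45, 1988.

[Rot64] G.-C. Rota. On the foundations of combinatorial theory I: theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 2, 1964.

[Sha64] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, Princeton University Press, 1964.

[Tur13] P. Turrini. Endogenous games with goals: side-payments among goal-directed artificial agents. arXiv:1311.3088, 2013.

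[WEKL13] M. Wooldridge, U. Endriss, S. Kraus and J. Lang. Incentive engineering for Boolean games. *Artificial Intelligence* 195, 2013.
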